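# How Many Prophecies Do Context-Free Hyperproperties Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuske, Winter, and Zimmermann certify $\forall^*\exists^*$ formulas of HyperVPA whose stack is controlled by the universal traces by strategies in a game with prophecies. These are yes/no questions about the future of the universal traces. We determine the worst-case number of prophecies, for a fixed formula of this kind and systems with $n$ vertices, up to a factor $n^{o(1)}$.

For every $\ell\ge1$, we construct a formula with $\ell$ existential quantifiers that requires $n^{2\ell}/2^{O(\sqrt{\log n})}$ prophecies on some systems, even if arbitrary languages and arbitrary strategies are allowed. Conversely, $o(n^{2\ell})$ visibly pushdown prophecies suffice for every fixed formula of this kind with $\ell$ existential quantifiers. Thus, the exponent $2\ell$ is optimal but not attained. The lower bound uses Behrend's sphere construction, and the upper bound uses Szemerédi's regularity lemma.

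Finally, we give a system and a $\forall\exists$ formula whose stack is controlled by the existential trace such that the system satisfies the formula, but no finite set of prophecies suffices.

## 1 Introduction

Many information-flow policies demand that for all executions of a system there are other executions related to them in a prescribed way. Such requirements are hyperproperties [7], and logics like HyperLTL [6] express them with the quantifier prefix $\forall^*\exists^*$. In the logic HyperVPA of Kuske, Winter, and Zimmermann [9], the relation between the traces is given by a visibly pushdown automaton. It then matters which traces control the stack. The $\forall^*\exists^*$ formulas in which the universal traces do so form the fragment $\Pi_{2,1}$, which has a decidable model-checking problem. Control by the existential traces gives the undecidable fragment $\Pi_{2,2}$ [9].

A natural certificate for a $\forall^*\exists^*$ formula is a strategy with which one player, Verifier, builds the existential traces while her opponent, Falsifier, reveals the universal ones letter by letter. Verifier may lose this game on a true formula because she does not know the future. Prophecies repair this. One fixes finitely many languages, and in every round Falsifier has to say which of them contain the rest of his traces. A set of prophecies is *complete* if it lets Verifier win. The following is known about this method.

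- Prophecy variables go back to Abadi and Lamport [1]. Coenen et al. [8] used them in games for HyperLTL.
- Beutner and Finkbeiner [4] proved that finitely many $\omega$-regular prophecies are complete for $\forall^*\exists^*$ HyperLTL. For a fixed $\forall\exists$ safety formula and a system with $n$ vertices, their basic construction has $O(n)$ prophecies. Their logarithmic lower bound is the only one on the number of prophecies that we know of. Winter and Zimmermann [13] extended the method to arbitrary quantifier prefixes.
- Kuske, Winter, and Zimmermann [9] proved that finitely many visibly pushdown prophecies are complete for $\Pi_{2,1}$. For a fixed $\forall\exists$ formula, their prophecies are indexed by up to five vertices, so their number is of order $n^5$.

The number of prophecies is the number of bits about the future that Verifier receives per round. It also governs the size of the game, as every prophecy doubles Falsifier's alphabet.

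**Our Contribution.** We show how far this number can be reduced. Fix the formula, let $\ell$ be its number of existential quantifiers, and let $n$ be the number of vertices of a system satisfying it.

- For every $\ell$, there is a $\Pi_{2,1}$ formula that needs $n^{2\ell}/2^{O(\sqrt{\log n})}$ prophecies on some systems (Theorem 1).
- There is a $\Pi_{2,2}$ formula with prefix $\forall\exists$ that has no finite complete set on some system (Theorem 2).
- For every $\Pi_{2,1}$ formula, $o(n^{2\ell})$ visibly pushdown prophecies suffice (Theorem 3).

So, for $\forall\exists$ formulas, the bound $n^5$ can be improved to $o(n^2)$, but not to $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. Both negative results use deterministic safety automata, and they allow arbitrary languages as prophecies and arbitrary functions as strategies. In particular, Theorem 2 goes beyond undecidability, which only excludes effective constructions. The upper bound counts prophecies and makes no claim about the size of their automata.

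The two bounds for $\Pi_{2,1}$ have the same shape as those of Ruzsa and Szemerédi [11] for graphs that decompose into induced matchings, and they have the same sources. For the lower bound, we use Behrend's observation [3] that many lattice points lie on a common sphere. For the upper bound, we show that runs either merge, which can only happen a limited number of times, or form an induced matching, to which the regularity lemma applies. Bodwin [5] used such a dichotomy for distance preservers. Here we need it for a product of two graphs, one for the calls and one for the returns. We handle Büchi acceptance by steering towards the earliest accepting state, as in [4, 9].

## 2 Preliminaries

Positions in words start at $0$, and $t[i,j)$ is the infix $t(i)\cdots t(j-1)$. We identify a tuple of words of equal length with a word over the product alphabet. Logarithms are binary.

**Traces and Transition Systems.** A *transition system* $\mathfrak T$ is a finite directed graph without dead ends, with a nonempty set of initial vertices and with vertex labels from an alphabet $\Sigma$. A *path* is an infinite walk from an initial vertex, and its *trace* is its sequence of labels. The set of traces is $L(\mathfrak T)$.

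**Visibly Pushdown Automata.** Consider an alphabet partitioned into *calls*, *returns*, and *skips*. A finite word is *well-matched* if it has equally many calls and returns and none of its prefixes has more returns than calls.

For an infinite word $t$ and a position $i$, let $e(i)$ be the least $j\ge i$ such that $t[i,j+1)$ has more returns than calls, and let $e(i)=\infty$ if there is none. If $e(i)$ is finite, then $t[i,e(i))$ is well-matched, $t(e(i))$ is a return, and
$$e(j)\le e(i)\quad\text{for all } i\le j\le e(i). \tag{1}$$
A call at position $i$ is *matched* with the return at position $e(i+1)$, if this is finite. All other calls and returns are *unmatched*. The calls and returns of a well-matched infix are matched within that infix.

An *$\omega$-VPA* has finitely many states, an initial state, a set of accepting states, a stack alphabet $\Gamma$, and a set of transitions. Every transition has a source state, a letter, and a target state. A transition on a call also carries a symbol from $\Gamma$, which it pushes. A transition on a return carries a symbol from $\Gamma$, which it pops, or the empty-stack symbol $\bot$.

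A *run* on a word is a sequence of transitions spelling that word such that consecutive states agree, matched positions carry the same symbol, and unmatched returns carry $\bot$. Its *state at position $i$* is the source of its $i$-th transition. An infinite word is accepted if some run from the initial state visits accepting states infinitely often. In a *safety* automaton all states are accepting, so it rejects only by blocking. The *summary* $R(w)$ of a well-matched word $w$ is the set of pairs $(q,p)$ such that some run on $w$ leads from $q$ to $p$.

In [9], calls and skips may also inspect the topmost stack symbol. Keeping that symbol in the state removes this feature and preserves the language, determinism, and safety. So the difference does not affect our results.

**Proposition 1** ([2])**.** *A language of infinite words over a partitioned alphabet is recognized by an $\omega$-VPA if and only if it is definable in monadic second-order logic (MSO) with the letter predicates, the order, and the matching relation.*

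**HyperVPA.** We consider formulas
$$\varphi=\forall\pi_1\ldots\forall\pi_k.\ \exists\pi'_1\ldots\exists\pi'_\ell.\ \mathcal A,$$
where $k,\ell\ge1$ and $\mathcal A$ is an $\omega$-VPA over $\Sigma^k\times\Sigma^\ell$. A *witness* for $t\in L(\mathfrak T)^k$ is a $t'\in L(\mathfrak T)^\ell$ such that $\mathcal A$ accepts $(t,t')$. We write $\mathfrak T\models\varphi$ if every such $t$ has a witness.

The formula is in $\Pi_{2,1}$ if the first $k$ components of a letter determine whether it is a call, a return, or a skip. This induces a partition of $\Sigma^k$. The formula is in $\Pi_{2,2}$ if the last $\ell$ components determine this.

**Games with Prophecies.** A *prophecy* is any language $P\subseteq(\Sigma^k)^\omega$. For a finite set $\mathcal P$ of prophecies, the *answer* for a word $x$ is $\{P\in\mathcal P\mid x\in P\}$.

The game of [9] proceeds in rounds $i=0,1,2,\ldots$. In round $i$, Falsifier picks $k$ vertices and a subset of $\mathcal P$, and then Verifier picks $\ell$ vertices. Falsifier loses if his vertices do not form $k$ paths. Otherwise, let $t$ be the tuple of their traces. He is *truthful* if, for every $i$, his subset in round $i$ is the answer for $t[i,\infty)$. Verifier wins if her vertices form $\ell$ paths and, in case Falsifier is truthful, their traces are a witness for $t$.

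The set $\mathcal P$ is *complete* for $\mathfrak T$ and $\varphi$ if Verifier has a winning strategy. This implies $\mathfrak T\models\varphi$, since Falsifier can play any $t$ truthfully.

## 3 Lower Bounds

In this section, we prove our two negative results. In both, the universal trace consists of an address, a waiting period, and a database. Verifier has to write down the database entry for the address during the waiting period.

### 3.1 A Counting Argument

The answers given during the waiting period do not depend on the address. Hence, they have to reveal essentially the whole database. This is the usual argument for the index function in one-way communication.

**Lemma 1.** *Let $k=1$, let $U\subseteq\Sigma^*$ be finite and nonempty, and let $c\ge1$ be an integer. Assume that for every $m\ge1$ there are a word $w\in\Sigma^{cm}$ and words $v_f\in\Sigma^\omega$, one for each $f\colon U\to\{0,1\}^m$, such that the following holds for all $u\in U$.*

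1. *Each $uwv_f$ is the trace of a path whose first $|uw|$ vertices do not depend on $f$.*
2. *If $f(u)\ne f'(u)$, then every witness for $uwv_f$ differs from every witness for $uwv_{f'}$ within the first $|uw|$ positions.*

*If $\mathcal P$ is complete, then the suffixes of traces of $\mathfrak T$ have at least $2^{|U|/c}$ different answers. In particular, $|\mathcal P|\ge|U|/c$.*

*Proof.* Let $\nu$ be the number of these answers, let $\lambda=\sum_{u\in U}|u|$, and fix $m$. The *signature* of $f$ lists the answers at the first $|u|$ positions of $uwv_f$, for every $u\in U$, and the answers at the first $|w|$ positions of $wv_f$. There are at most $\nu^{\lambda+cm}$ signatures.

Let $f$ and $f'$ have the same signature, and let $u\in U$. When Falsifier truthfully plays the paths for $uwv_f$ and $uwv_{f'}$, his first $|uw|$ moves are the same. Then so are the first $|uw|$ moves of a winning strategy, which implies $f(u)=f'(u)$. Hence, the signature determines $f$, and $m|U|\le(\lambda+cm)\log\nu$. Dividing by $m$ and letting $m$ tend to infinity proves the claim. ∎

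### 3.2 Formulas in $\Pi_{2,1}$

**Theorem 1.** *For every $\ell\ge1$, there are a constant $C$ and a $\Pi_{2,1}$ formula $\varphi_\ell=\forall\pi.\ \exists\pi'_1\ldots\exists\pi'_\ell.\ \mathcal A$, with $\mathcal A$ a deterministic safety automaton, such that the following holds. For every sufficiently large $n$, there is a transition system with $n$ vertices that satisfies $\varphi_\ell$ and for which every complete set contains at least $n^{2\ell}/2^{C\sqrt{\log n}}$ prophecies.*

Let us first give the idea for $\ell=1$. The existential path can hold one of about $n$ values in a register, but we want about $n^2$ addresses. So an address is a pair $(p,q)$ of values. The register holds $q$ while the stack grows, and it keeps track of $p$ while the stack shrinks.

A path can look up an entry of a two-dimensional table by changing its register from the row index to the column index. We take vectors as values and force the register to alternate between $p$ and its reflection $2q-p$. Each such change identifies the address and loses no information. Moreover, it can be enforced by comparing distances, which can be done through the stack one coordinate at a time.

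We now fix $\ell$, on which all hidden constants may depend, and construct a system $\mathfrak T_d$ for each $d\ge1$.

**Addresses.** Let $Z=\{0,\ldots,2^d-1\}^d$ and $K=d^2$. Writing the coordinates in binary, one after the other, identifies $Z$ with $\{0,1\}^K$.

There are $2^{2K-d}$ pairs $(p,q)\in Z^2$ with $2q-p\in Z$, since they correspond to the pairs of vectors in $Z$ that are congruent modulo $2$. The squared Euclidean distance of two vectors in $Z$ is an integer below $d4^d$. Hence, we can fix $\rho$ such that
$$D=\{(p,q)\in Z^2\mid 2q-p\in Z\text{ and }\|p-q\|^2=\rho\}$$
has at least $2^{2K-3d}/d$ elements. An *address* is a tuple $\alpha=((p_1,q_1),\ldots,(p_\ell,q_\ell))\in D^\ell$, which we view as a word of length $K$ over $\{0,1\}^{2\ell}$. We write $\bar p=(p_1,\ldots,p_\ell)$ and $\bar q=(q_1,\ldots,q_\ell)$.

**Programs.** The alphabet $I$ of *instructions* does not depend on $d$.

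- The calls are $\mathsf c$ and the *address letters* in $\{0,1\}^{2\ell}$.
- The returns are $\mathsf r$ and $\mathsf f$.
- The skips are $\diamond$ and the letters in $T=\{\mathsf{inc}_1,\ldots,\mathsf{inc}_\ell,\#,\mathtt0,\mathtt1\}$.

A *guess* is the word $\mathsf c^{K+1}$. A *test* is a word $\mathsf r^K\,\mathsf r\,\mathsf c^K\,\tau\,\mathsf r^K$, where $\tau\in T^*$ is its *table*. Consider the words of the form
$$\text{address}\cdot(\text{guess})^*\cdot\diamond\cdot(\text{test})^*\cdot\mathsf f^K\cdot\diamond^\omega .$$
A *program* is such a word or a limit of such words. So a program may also end with infinitely many guesses, with infinitely many tests, or with an infinite table.

The programs are recognized by a deterministic finite safety automaton $\mathcal F$ without dead ends that has $2^{O(d)}$ states. To check the address, it stores the current coordinates of the $p_h$ and $q_h$ and the partial sums of the squared differences. Afterwards, it stores only which part of the format it is in and a counter up to $K+1$.

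**Workers.** For $1\le h\le\ell$, *worker $h$* is a nondeterministic finite-state machine that reads a program while running $\mathcal F$. It has a register with values in $Z$. On every instruction it emits three bits: a data bit $y$, a bit $o$ that says whether its register is zero, and a freely chosen bit $s$. It treats $s$ as the outcome of the test "all $\ell$ registers are zero". The formula will ensure that this is correct.

A worker *outputs a vector* by emitting its $K$ bits as consecutive data bits, in the given order on calls and in reverse order on returns. Data bits that we do not mention are $0$. Worker $h$ behaves as follows.

1. On the address, it outputs $p_h$ and loads $q_h$ into its register.
2. On a guess, it outputs an arbitrary bit and then its register.
3. On the first $\diamond$, it sets its register to an arbitrary value.
4. On a test $\mathsf r^K\,\mathsf r\,\mathsf c^K\,\tau\,\mathsf r^K$, it performs five actions, one for each factor:
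   - It outputs any vector at squared distance $\rho$ from its register.
   - It outputs an arbitrary bit and remembers it.
   - It outputs its register.
   - It executes $\tau$, which may change the register.
   - It outputs any vector at squared distance $4\rho$ from the new register.
5. On $\mathsf f^K$, it outputs its register.

A table is executed as follows. The instruction $\mathsf{inc}_h$ increments the register of worker $h$, viewed as a number modulo $2^K$. At the first $\#$ at which all registers are zero, the worker *jumps*, i.e., it sets its register to an arbitrary value. At the first digit after the jump at which all registers are zero, it blocks unless this digit equals the remembered bit. If the table ends before a jump has happened, then the worker jumps at the end of the table.

To output a vector at a given distance, a worker guesses it bit by bit. It stores only the current coordinate and the sum of the squared differences so far, and it blocks if the total is wrong. Hence, a worker has $2^{K+O(d)}$ states.

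**The System and the Formula.** Let
$$\Sigma=I\ \cup\ \big(\{1,\ldots,\ell\}\times I\times\{0,1\}^3\big)\ \cup\ \{\dagger\}.$$
The system $\mathfrak T_d$ has one component for $\mathcal F$ and one for each worker. A step of $\mathcal F$ on an instruction $a$ is labeled $a$. A step of worker $h$ on $a$ is labeled $(h,a,y,o,s)$. A vertex consists of the label of a step and the state it reaches. Edges connect consecutive steps, and the initial vertices are the first steps. Finally, every worker vertex has an edge to a vertex labeled $\dagger$, which has a self-loop. Altogether, $\mathfrak T_d$ has $2^{K+O(d)}$ vertices.

A letter of $\mathcal A$ has the type of its first component if that is an instruction, and it is a skip otherwise. The automaton moves to an accepting sink as soon as the first component is not an instruction or is a *mismatch*. A mismatch is an $\mathsf r$ matched with an address letter or an $\mathsf f$ matched with a $\mathsf c$. Before that, $\mathcal A$ blocks unless the following conditions hold.

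- If the first component is $a$, then the component of $\pi'_h$ has the form $(h,a,y_h,o_h,s_h)$.
- Every $s_h$ equals $o_1\wedge\dots\wedge o_\ell$.
- The tuple $(y_1,\ldots,y_\ell)$ at a return equals the one at the matching call.

For this, $\mathcal A$ pushes the data bits and whether the call is an address letter. It is a deterministic safety automaton that does not depend on $d$.

The next lemma says that a table never prevents a change of the registers, but can prescribe the remembered bit for each change.

**Lemma 2.**

1. *For all $\tau\in T^*$ and $\bar z,\bar z'\in Z^\ell$, there is a bit $y$ such that the workers, all remembering $y$, can execute $\tau$ starting with registers $\bar z$ and ending with registers $\bar z'$.*
2. *For every $F\colon Z^\ell\times Z^\ell\to\{0,1\}$, there is a table $\tau_F$ such that in every execution of $\tau_F$ from $\bar z$ to $\bar z'$, all remembered bits equal $F(\bar z,\bar z')$.*

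*Proof.* 1.) The workers jump exactly once. Let them choose the values that the remaining increments turn into $\bar z'$. At most one digit is then compared with the remembered bit, and we choose $y$ accordingly.

2.) We compute in the group $(\mathbb Z/2^K\mathbb Z)^\ell$. The *cursor* at a position of a table is the negative of the sum of the increments before that position. Suitable increments move the cursor to any value.

We build $\tau_F$ by doing the following for each $\bar u\in Z^\ell$ in turn: move the cursor to $\bar u$ and write $\#$; then, for each $\bar u'\in Z^\ell$, move the cursor to $\bar u'$ and write the digit $F(\bar u,\bar u')$. At the very end, we move the cursor to zero.

In an execution from $\bar z$ to $\bar z'$, the registers equal $\bar z$ minus the cursor before the jump, and $\bar z'$ minus the cursor after it. So the jump happens at the $\#$ written for $\bar u=\bar z$, and the digit that is compared is $F(\bar z,\bar z')$. ∎

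For an address $\alpha$, define $\bar z_j(\alpha)=\bar p$ for even $j$ and $\bar z_j(\alpha)=2\bar q-\bar p$ for odd $j$. Here and below, we compute with integer vectors again.

In a program with $m$ guesses, we number the guesses $1,\ldots,m$ and the tests $m,m-1,\ldots$, both in order of occurrence. For $j\ge1$, the first $K+1$ returns of test $j$ are then matched with guess $j$.

**Lemma 3.** $\mathfrak T_d\models\varphi_\ell$.

*Proof.* If the universal trace comes from a worker, then $\mathcal A$ enters its sink on the first letter. So let it be a program with address $\alpha$. If it has infinitely many guesses, then there are no returns and the workers may guess any bits.

Otherwise, let $m$ be the number of guesses. On the first $\diamond$, the workers load $\bar z_m(\alpha)$. In test $j\ge1$, they move from $\bar z_j(\alpha)$ to $\bar z_{j-1}(\alpha)$. They use the bit given by Lemma 2.1, both in this test and in guess $j$. On the first factor $\mathsf r^K$ they output $\bar q$, and on the last one they output $\bar z_j(\alpha)$. These vectors have the required distances from the registers, and they agree with the outputs at the matching calls. If the table of test $j$ is infinite, the workers execute it in any way. At most one digit is compared, and they choose their bit accordingly.

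If a test with number $0$ begins, or if $\mathsf f$ occurs after fewer than $m$ tests, then there is a mismatch and $\mathcal A$ enters its sink. The workers can then continue with $\dagger^\omega$. If $\mathsf f^K$ occurs after exactly $m$ tests, then the workers output $\bar z_0(\alpha)=\bar p$, which agrees with their output on the address. ∎

*Proof of Theorem 1.* We apply Lemma 1 with $U=D^\ell$, $c=K+1$, and $w=\mathsf c^{(K+1)m}$. Let $f\colon U\to\{0,1\}^m$.

For each $j\in\{1,\ldots,m\}$, the map $\alpha\mapsto(\bar z_j(\alpha),\bar z_{j-1}(\alpha))$ is injective, since the entry with even index is $\bar p$ and the two entries sum to $2\bar q$. So there is a function $F_j$ that, for all $\alpha$, maps this pair to the $j$-th bit of $f(\alpha)$. Let $v_f$ consist of $\diamond$, the tests with tables $\tau_{F_m},\ldots,\tau_{F_1}$, and $\mathsf f^K\diamond^\omega$. The first assumption of Lemma 1 holds because $\mathcal F$ is deterministic.

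For the second one, consider a witness for $\alpha wv_f$. This program has no mismatch, so the witness consists of runs of the $\ell$ workers that pass all checks of $\mathcal A$. Fix a worker, and let $(p,q)$ be its part of $\alpha$. Let $z_j$ be its register before test $j$, and let $z_0$ be its register after test $1$.

The check on $\mathsf f^K$ gives $z_0=p$, and therefore $\|z_0-q\|^2=\rho$. For $1\le j\le m$, the checks in test $j$ give
$$\|z_j-q\|^2=\rho\qquad\text{and}\qquad\|z_j-z_{j-1}\|^2=4\rho .$$
By the parallelogram law,
$$\|z_j+z_{j-1}-2q\|^2=2\|z_j-q\|^2+2\|z_{j-1}-q\|^2-\|z_j-z_{j-1}\|^2=0 .$$
Thus $z_j=2q-z_{j-1}$, and test $j$ takes the registers from $\bar z_j(\alpha)$ to $\bar z_{j-1}(\alpha)$. By Lemma 2.2, the bit remembered in test $j$ is the $j$-th bit of $f(\alpha)$. This bit was also output in guess $j$. So the first $|\alpha w|$ letters of the witness determine $f(\alpha)$, as required.

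Hence, every complete set for $\mathfrak T_d$ has at least
$$|D|^\ell/(K+1)\ \ge\ 2^{2\ell d^2-O(d)}$$
elements. Fix $c'$ such that $\mathfrak T_d$ has at most $2^{d^2+c'd}$ vertices for all $d$. Given $n$, take the largest $d$ with $2^{d^2+c'd}\le n$, and add unreachable vertices with self-loops until there are $n$ vertices. Then $d\le\sqrt{\log n}$ and $d^2\ge\log n-O(\sqrt{\log n})$. Together with Lemma 3, this proves the theorem. ∎

**Remark 1.** The explanations of [9] are pushdown automata with output that read Falsifier's moves. Lemma 1 bounds the number of answers that actually occur. So, if transitions are listed letter by letter, every explanation for the systems of Theorem 1 has at least $2^{n^{2\ell-o(1)}}$ transitions, whichever prophecies it uses.

### 3.3 Formulas in $\Pi_{2,2}$

If Verifier controls the stack, then she can choose the database entry against which it is popped. This gives unboundedly many addresses with a single system.

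**Theorem 2.** *There are a transition system $\mathfrak T$ and a $\Pi_{2,2}$ formula $\varphi=\forall\pi.\ \exists\pi'.\ \mathcal A$, with $\mathcal A$ a deterministic safety automaton, such that $\mathfrak T\models\varphi$, but no finite set of prophecies is complete.*

*Proof.* We first describe a nondeterministic pushdown automaton $\mathcal C$ over $J=\{a,\square,\#,0,1,\diamond\}$. Each of its transitions reads one letter, and pushes one symbol, pops one symbol, or leaves the stack unchanged. It has a sink state in which it can read everything. It expects a prefix of the form
$$a^h\,\square^m\,\#x_s\,\#x_{s-1}\cdots\#x_0\,\diamond \tag{2}$$
with $h,s\ge0$, $m\ge1$, and *entries* $x_j\in\{0,1\}^*$. It moves to the sink as soon as the input deviates from this format. Otherwise, it works as follows.

- It pushes a marker for each $a$ and a guessed bit for each $\square$.
- It skips entries until it nondeterministically selects one. It blocks on $\diamond$ if it has not selected any.
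- It pops one bit for each letter of the selected entry. If the length of the entry turns out to differ from $m$, it moves to the sink. Otherwise, it blocks after the entry unless all popped bits agreed with the letters read.
- It pops a marker for each later $\#$, and blocks if there is none.
- On $\diamond$, it moves to the sink if the stack is empty or if the selected entry was the first one. Otherwise, it blocks.

Every word in $J^\omega$ has an infinite run. If the word has no prefix of the form (2), then $\mathcal C$ never selects an entry. Otherwise, it selects $x_{\min(h,s)}$, having guessed the reversal of this entry if its length is $m$.

Now assume that all entries in (2) have length $m$ and that $h<s$. A run selecting $x_j$ has to pop $j$ markers, so $j\le h<s$. Then the stack has to be empty at $\diamond$, so $j=h$. Thus, every infinite run guesses the reversal of $x_h$.

As in the undecidability proof of [9], we let the existential trace spell a run. Let $\Delta$ be the set of transitions of $\mathcal C$, and let $\Sigma=J\cup\Delta$. Let $\mathfrak T$ be the complete graph with loops on $\Sigma$, where every vertex is initial and is labeled by itself. A letter $(\sigma,\sigma')$ is a call if $\sigma'$ is a transition that pushes, a return if $\sigma'$ is a transition that pops, and a skip otherwise.

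If $\sigma\notin J$, then $\mathcal A$ moves to an accepting sink. Otherwise, it executes $\sigma'$ if this is an enabled transition of $\mathcal C$ on $\sigma$, and blocks if it is not. Since $\mathcal C$ has a run on every word, $\mathfrak T\models\varphi$. The witnesses for a word in $J^\omega$ are exactly the infinite runs of $\mathcal C$ on it.

For any $s\ge1$, apply Lemma 1 with $U=\{a^0,\ldots,a^{s-1}\}$, $c=1$, $w=\square^m$, and
$$v_f=\#0^m\,\#f(a^{s-1})\cdots\#f(a^0)\,\diamond^\omega .$$
It follows that a complete set has at least $s$ elements, for every $s$. ∎

## 4 An Upper Bound for $\Pi_{2,1}$

In this section, we show that the exponent in Theorem 1 is optimal, and that the denominator there cannot be replaced by a constant.

**Theorem 3.** *Let $\varphi$ be a $\Pi_{2,1}$ formula with $\ell$ existential quantifiers, and let $\varepsilon_0>0$. For all sufficiently large $n$, every transition system with $n$ vertices that satisfies $\varphi$ has a complete set of at most $\varepsilon_0n^{2\ell}$ prophecies. Each of them is recognized by an $\omega$-VPA with the induced partition of $\Sigma^k$.*

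Verifier will build a run of an automaton with $N=O(n^\ell)$ states. When she processes a call, she also chooses the transition for the matching return. For this, it would be enough to know the summaries of the well-matched infixes before and after that return, which take order $N^2$ bits per call.

In Section 4.1, we show that, on average over many nested calls, a small fraction of each summary is enough. In Section 4.2, we group positions into windows in a way that depends only on the future. Section 4.3 defines the prophecies, and Section 4.4 proves that they are complete.

### 4.1 Sparse Summaries

The *density* between nonempty vertex sets $X$ and $X'$ on different sides of a bipartite graph is the number of edges between them divided by $|X||X'|$. A pair $(U,U')$ is *$\eta$-regular* if, for all $X\subseteq U$ and $X'\subseteq U'$ with $|X|\ge\eta|U|$ and $|X'|\ge\eta|U'|$, the densities of $(X,X')$ and $(U,U')$ differ by at most $\eta$. We use the regularity lemma in its bipartite form.

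**Proposition 2** ([12]; see [14, Section 2.1])**.** *For every $\eta>0$ there is an $M$ such that, in every bipartite graph with $N$ vertices on each side, each side can be partitioned into at most $M$ parts so that the sum of $|U||U'|$ over the pairs of parts $(U,U')$ that are not $\eta$-regular is at most $\eta N^2$.*

The next lemma says that an induced matching in the product of two graphs uses few edges of either factor. If $A$ is the identity, it is the induced matching theorem of Ruzsa and Szemerédi [11], and our proof follows the standard one.

**Lemma 4.** *For every $\varepsilon>0$ there is an $N_0(\varepsilon)$ with the following property. Let $S$ be a set of size $N\ge N_0(\varepsilon)$, let $A,B\subseteq S^2$, and let $(q_\xi,p_\xi,q'_\xi,p'_\xi)_{\xi\in\Xi}$ be a family in $S^4$ such that, for all $\xi,\zeta\in\Xi$,*
$$(q_\xi,q'_\zeta)\in A\ \text{ and }\ (p_\xi,p'_\zeta)\in B\quad\Longleftrightarrow\quad\xi=\zeta. \tag{3}$$
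*Then there are at most $\varepsilon N^2$ different pairs $(p_\xi,p'_\xi)$.*

*Proof.* After passing to a subfamily, we can assume that the pairs $(p_\xi,p'_\xi)$ are distinct. They are the edges of a bipartite graph $G\subseteq B$. By (3), the pairs $(q_\xi,p_\xi)$ are distinct as well, and so are the pairs $(q'_\xi,p'_\xi)$.

Let $\eta=\varepsilon/6$, take $M$ and the partitions for $G$ from Proposition 2, and let $N>M/\eta^3$. Define $X_q=\{p_\xi\mid q_\xi=q\}$ and $X'_{q'}=\{p'_\xi\mid q'_\xi=q'\}$. For $\xi\in\Xi$, let $U$ and $U'$ be the parts containing $p_\xi$ and $p'_\xi$. We discard $\xi$ in each of the following cases.

- The pair $(U,U')$ is not $\eta$-regular.
- The pair $(U,U')$ has density below $2\eta$.
- $|U'|<\eta N/M$.
- $|X_{q_\xi}\cap U|<\eta|U|$.
- $|X'_{q'_\xi}\cap U'|<\eta|U'|$.

The first three cases discard at most $\eta N^2$, $2\eta N^2$, and $\eta N^2$ edges of $G$, respectively. The fourth discards fewer than $\eta|U|$ indices for each $q$ and $U$, hence at most $\eta N^2$ in total. The same holds for the fifth.

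So, if $|\Xi|>\varepsilon N^2$, then some $\xi$ remains. Let $X=X_{q_\xi}\cap U$ and $X'=X'_{q'_\xi}\cap U'$. The density of $(X,X')$ is at least $\eta$. Hence, some $p\in X$ has at least $\eta|X'|\ge\eta^3N/M>1$ neighbors in $X'$.

Write $p=p_\zeta$ with $q_\zeta=q_\xi$. Each of these neighbors is of the form $p'_\theta$ with $q'_\theta=q'_\xi$. Then $(q_\zeta,q'_\theta)=(q_\xi,q'_\xi)\in A$ and $(p_\zeta,p'_\theta)\in B$, so $\theta=\zeta$ by (3). Thus, $p$ has at most one neighbor in $X'$, which is a contradiction. ∎

Now consider an $\omega$-VPA with $N$ states and stack alphabet $\Gamma$, and a word
$$y=w_0c_1w_1\cdots c_hw_h\ v_hr_hv_{h-1}\cdots r_1v_0, \tag{4}$$
where $h\ge0$, the $c_j$ are calls, the $r_j$ are returns, and the $w_j$ and $v_j$ are well-matched. A *cover* of this factorization is a tuple of sets $E_j\subseteq R(v_j)$, for $0\le j<h$, with the following property: for every $(q,p)\in R(y)$, there is a run on $y$ from $q$ to $p$ whose states before and after $v_j$ form a pair in $E_j$, for all $j<h$. The *size* of the cover is $\sum_j|E_j|$.

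**Lemma 5.** *If $N\ge N_0(\varepsilon)$, then there is a cover of size at most $(1+\varepsilon h|\Gamma|)N^2$.*

*Proof.* Let $y_h=w_hv_h$ and $y_{j-1}=w_{j-1}c_j\,y_j\,r_jv_{j-1}$, so that $y_0=y$. For $1\le j\le h$ and $\gamma\in\Gamma$, we define two relations.

- $(q,q')\in A_j^\gamma$ if there are a pair $(q,q'')\in R(w_{j-1})$ and a transition from $q''$ to $q'$ on $c_j$ that pushes $\gamma$.
- $(p,p')\in B_j^\gamma$ if there are a transition from $p'$ to some $p''$ on $r_j$ that pops $\gamma$ and a pair $(p'',p)\in R(v_{j-1})$.

At level $j$, call $(q',p')$ a *$\gamma$-successor* of $(q,p)$ if $(q,q')\in A_j^\gamma$ and $(p,p')\in B_j^\gamma$. Call it a *successor* if this holds for some $\gamma$. A pair is in $R(y_{j-1})$ if and only if it has a successor in $R(y_j)$.

Let $Y_0=R(y)$. Given $Y_{j-1}\subseteq R(y_{j-1})$, let $Y_j$ be an inclusion-minimal subset of $R(y_j)$ that contains a successor of every pair in $Y_{j-1}$. For each $(q,p)\in Y_{j-1}$, select some $\gamma$ and some $\gamma$-successor $(q',p')\in Y_j$, and *record* the triple $(\gamma,p,p')$. We bound the number of different triples recorded at level $j$.

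By minimality, each pair in $Y_j$ is the only successor in $Y_j$ of some pair in $Y_{j-1}$. Fix one such pair and call it the *owner*. Different pairs have different owners. So the pairs in $Y_{j-1}$ that are not owners record at most $|Y_{j-1}|-|Y_j|$ triples.

For a fixed $\gamma$, the owners that selected $\gamma$, together with their selected successors, satisfy (3) for $A_j^\gamma$ and $B_j^\gamma$. By Lemma 4, they record at most $\varepsilon N^2$ different triples. Summing over all levels, the number of triples is at most
$$\sum_{j=1}^h\big(|Y_{j-1}|-|Y_j|+\varepsilon|\Gamma|N^2\big)\le(1+\varepsilon h|\Gamma|)N^2 .$$

For each triple $(\gamma,p,p')$ recorded at level $j$, choose one $p''$ as in the definition of $B_j^\gamma$, and put $(p'',p)$ into $E_{j-1}$. Starting from any pair in $R(y)$ and following the selected successors down to $Y_h\subseteq R(y_h)$ yields a run as required. ∎

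### 4.2 Legs and Windows

Fix an integer $L\ge2$ and a word $t\in(\Sigma^k)^\omega$. We decompose $t$ in two ways. Legs are used to satisfy the Büchi condition, and windows are used to apply Lemma 5.

**Legs.** The *first leg* of $t$ is the following prefix, where $w$ denotes a well-matched word, $c$ a call, and $r$ a return.

- If $e(0)<\infty$, it is $t[0,e(0)+1)$, which has the form $wr$.
- If $e(0)=\infty$ and $t(0)$ is a matched call, it is $t[0,e(1)+1)$, which has the form $cwr$.
- Otherwise, it is the single letter $t(0)$, which is a skip or an unmatched call.

In the first two cases, $w$ is the *body* of the leg. The one or two letters outside the body form the *frame*. Repeatedly removing the first leg splits $t$ into legs, and we call their starting positions *checkpoints*. Inspecting the three cases gives two facts.

- **(L1)** A matched call and its return lie in the same leg. Hence, the runs on $t$ are exactly the concatenations of runs on its legs whose states fit together.
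- **(L2)** If $i>0$ is a checkpoint, then $t(i-1)$ is an unmatched return or $e(i)=\infty$.

**Windows.** A position $i$ is *deep* if $i+L\le e(i)<\infty$. Let $g(i)$ be the least $j\ge i$ such that the interval $[j,j+L)$ contains no deep position. This is well-defined: if $u\ge i$ is deep, then by (1) none of the $L$ positions ending with $e(u)$ is deep.

A *window* is an interval $[a,a+L)$ such that $g(a)>a$ and $L$ divides $g(a)-a$. Whether a window starts at $a$ depends only on $t[a,\infty)$. As $g(a)>a$, every window contains a deep position. We call the first one its *entry*.

**Lemma 6.** *Windows are pairwise disjoint, and every deep position $i\ge L$ lies in a window.*

*Proof.* Let windows start at $a<a'$. If $a'\le g(a)$, then $g(a')=g(a)$, so $L$ divides $a'-a$. Otherwise, $a'>g(a)\ge a+L$.

For a deep position $i\ge L$, choose $a\in(i-L,i]$ congruent to $g(i)$ modulo $L$. For every $j\in[a,i]$, the interval $[j,j+L)$ contains $i$. Hence $g(a)=g(i)>a$, and a window starts at $a$. ∎

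A position $b$ is a *cut* if no window contains both $b-1$ and $b$. The position just after a window is a cut. So the least cut $b_0\ge L$ satisfies $b_0<2L$.

A position $i$ is *admissible* if $i\ge b_0$ and $i$ is either not deep or the entry of its window. The next lemma will ensure that Verifier never has to start using a window later than at its entry.

**Lemma 7.**

1. *Let $b\ge b_0$ be a cut. Define $i_0=b$ and $i_{j+1}=e(i_j)+1$ as long as this is finite. Then every $i_j$ is admissible.*
2. *If a leg starts at $i\ge b_0$ and has a body, then the position at which the body starts is admissible.*

*Proof.* 1.) Otherwise, some $i_j$ lies in a window that also contains a deep position $u<i_j$. As $b$ is a cut, we have $u\ge b$. So $i_{j'}\le u\le e(i_{j'})$ for some $j'<j$. By (1), we get $e(u)\le e(i_{j'})<i_j<u+L$, which contradicts $u$ being deep.

2.) Let the body start at $i'\in\{i,i+1\}$, and assume that $i'$ lies in a window containing a deep position $u<i'$. Then $u\le i\le i'<u+L\le e(u)<\infty$. By (1), $e(i)$ is finite. So the leg has the form $wr$, and $u<i'=i$. By (L2), $t(i-1)$ is an unmatched return. This is impossible, as it lies in the well-matched infix $t[u,e(u))$. ∎

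### 4.3 The Prophecies

Fix $\varphi$ as in Theorem 3, and let its automaton $\mathcal A$ have state set $Q$ and stack alphabet $\Gamma$. Fix a system $\mathfrak T\models\varphi$ with a set $V$ of $n$ vertices.

We define an $\omega$-VPA $\mathcal B$ over $\Sigma^k$ with stack alphabet $\Gamma$ and state set
$$Q\times(V^\ell\cup\{\bullet\})\times\{0,1,2\}.$$
It guesses $\ell$ paths, one vertex of each per transition, and simulates $\mathcal A$ on its input together with their traces. The second component stores the vertices guessed last and is initially $\bullet$.

The third component is a flag, initially $0$. A transition may always set it to $0$. It may set it to $1$ if the flag was $1$ or the new state of $\mathcal A$ is accepting. It may set it to $2$ if the flag was $1$. The accepting states of $\mathcal B$ are those with flag $2$. Let $N=3|Q|(n^\ell+1)$ be the number of states. From now on, runs and summaries refer to $\mathcal B$.

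Between two visits to flag $2$, the simulated run visits an accepting state. So an accepting run of $\mathcal B$ on $t$ from the initial state spells out paths whose traces are a witness for $t$.

Call a run *good* if its state is accepting at infinitely many checkpoints. Every $t\in L(\mathfrak T)^k$ has a good run from the initial state. Indeed, we can follow a witness and an accepting run of $\mathcal A$, set the flag to $1$ at an accepting state, change it to $2$ at a later checkpoint, and repeat. The *cost* of a good run is the number of legs before the first positive checkpoint at which its state is accepting.

Fix $L$ and $\varepsilon>0$ such that $\delta=1/L+\varepsilon|\Gamma|\le1/2$, and assume $N\ge N_0(\varepsilon)$. Hidden constants may depend on $\varphi$ and $L$. Whenever we choose among finitely many objects below, we take the least one in some fixed order.

**Messages.** Let $[a,b)$ be a window with entry $i$. Then $b\le i+L\le e(i)$. So $t[i,e(i))$ has a unique factorization (4) with
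$$t[i,b)=w_0c_1w_1\cdots c_hw_h,$$
and it satisfies $h\le L$. The *message* of the window consists of the letters $r_1,\ldots,r_h$, the summary $R(v_h)$, and a cover of minimal size.

By Lemma 5, the cover is a subset of size at most $\delta LN^2$ of a set of size $LN^2$. There are at most $2^{H(\delta)LN^2}$ such subsets, where $H$ is the binary entropy function. So we can encode a message by $L$ *pieces*, numbered $0,\ldots,L-1$, of
$$\big(1/L+H(\delta)\big)N^2+O(1)$$
bits each.

**The Opening.** Messages are sent in advance, so the first rounds need separate treatment. Let $\kappa$ be the least checkpoint with $\kappa\ge b_0$. Let $i_0=b_0$, and let $i_{j+1}=e(i_j)+1$ as long as $i_j<\kappa$.

If $i_j<\kappa$, then $i_j$ lies in the body or at the last letter of the leg ending at $\kappa-1$. So $e(i_j)<\kappa$ by (1). Hence, $i_s=\kappa$ for some $s$. Each of the returns at $e(i_0),\ldots,e(i_{s-1})$ is matched with a call before $b_0$ or is the last letter of that leg. Thus, $s\le b_0+1\le2L$.

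The *opening* of a run on $t$ consists of the numbers $b_0$ and $s$ and of its transitions at the positions $0,\ldots,b_0-1$ and $e(i_0),\ldots,e(i_{s-1})$.

**The Advice.** The *advice* for a word $x\in(\Sigma^k)^\omega$ is a bit string of fixed length with the following four parts. All notions refer to $x$, and a default value is used where an object does not exist.

1. The letters $x[0,L)$.
2. The start $a$ of the window with $a<L$, and piece number $a$ of its message. By Lemma 6, there is at most one such window.
3. The form of the first leg and, for each state $q$, the transitions on the frame of this leg in a good run from $q$ of minimal cost.
4. The opening of a good run from the initial state.

For each bit of the advice, $\mathcal P$ contains the language of those $x$ for which this bit is $1$. A transition takes $O(\log N)$ bits, so
$$|\mathcal P|\le\big(1/L+H(\delta)\big)N^2+O(N\log N). \tag{5}$$

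**Lemma 8.** *Every prophecy in $\mathcal P$ is recognized by an $\omega$-VPA with the induced partition of $\Sigma^k$.*

*Proof.* By Proposition 1, it suffices to express each possible value of each part in MSO.

The position $e(i)$ is the first return at or after $i$ that is not matched with a call at or after $i$, so $e$ is definable. As $L$ is fixed, the checkpoints, deep positions, windows, and cuts are definable as well. A run is a labeling of the positions by transitions subject to definable constraints. So we can quantify over runs, express that a run is good, and express that a pair belongs to the summary of an infix. Comparing the costs of two runs amounts to comparing two positions. This covers parts 1, 3, and 4.

A message is a fixed function of the letters in the window, the offset of its entry, the letters $r_j$, and the summaries $R(v_0),\ldots,R(v_h)$. These data range over a finite set, and each possible value is definable. This covers part 2. ∎

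### 4.4 Completeness

Assume that Falsifier truthfully plays paths with traces $t$. In round $j$, Verifier then learns the advice for $t[j,\infty)$. In particular, for a window starting at $a\ge L$, she knows its position and all pieces of its message by round $a$.

We say that she *plays* a run if she determines its transition at position $j$ by round $j$, and moves to the vertices stored in the target of this transition.

**Lemma 9.** *Let $i$ be admissible with $e(i)<\infty$. Given a pair $(q,p)\in R(t[i,e(i)))$ in round $i$, Verifier can play a run on $t[i,e(i))$ from $q$ to $p$.*

*Proof.* We use induction on $e(i)-i$. Part 1 of the advice tells Verifier whether $e(i)<i+L$. If so, she sees the whole infix and picks any suitable run.

Otherwise, $i$ is deep, so it is the entry of a window $[a,b)$. As $b_0$ is a cut, we have $a\ge b_0\ge L$. So she knows the message of this window, as well as the letters $t[i,b)$. She searches for transitions for the positions in $[i,b)$ and for the returns $r_h,\ldots,r_1$ with the following properties.

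- The transitions on $t[i,b)$ form a run from $q$.
- The transition for $r_j$ pops the symbol pushed at $c_j$.
- The resulting states before and after $v_h$ form a pair in $R(v_h)$, and those before and after $v_j$ form a pair in $E_j$, for all $j<h$. Here, the state after $v_0$ is $p$.

Such transitions exist because the $E_j$ are a cover, and she has all the data needed to find them.

She plays the chosen transitions on $t[i,b)$. The infixes $v_h,\ldots,v_0$ start at the positions $b,\ e(b)+1,\ldots$, which are admissible by Lemma 7.1. Each has the form $t[i',e(i'))$ and is shorter than $t[i,e(i))$. The pair of states chosen for it lies in its summary. So she can play these infixes by the induction hypothesis, with the chosen return transitions in between. ∎

*Proof of Theorem 3.* In round $0$, Verifier learns the opening of a good run on $t$ from the initial state. She plays the transitions listed there. The gaps between them are the infixes $t[i_j,e(i_j))$ for $j<s$. The opening determines the states before and after each gap, and these form a pair in its summary. So she can fill the gaps by Lemmas 7.1 and 9. She reaches the checkpoint $\kappa$ in a state from which $t[\kappa,\infty)$ has a good run.

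Now let her be at a checkpoint $i\ge\kappa$, in a state $q$ from which $t[i,\infty)$ has a good run. She plays the frame transitions that part 3 of the advice gives for $q$. If the leg has a body, she fills it using Lemmas 7.2 and 9. At the next checkpoint, she is in the same state as a good run of minimal cost. So the remaining suffix again has a good run from her state. Moreover, her state is accepting or the minimal cost has decreased.

Costs are positive integers, so she visits accepting states infinitely often. By (L1), her transitions form a run on $t$. Hence, her moves yield a witness for $t$.

If Falsifier lies or does not play paths, these rules may at some point fail to prescribe a legal continuation of her paths. From then on, she continues them arbitrarily. This strategy is winning, so $\mathcal P$ is complete.

Finally, $1/L+H(\delta)$ tends to $0$ as $L$ grows and $\varepsilon$ tends to $0$, and $N\le6|Q|n^\ell$. So we can choose $L$ and $\varepsilon$, depending only on $\varphi$ and $\varepsilon_0$, such that (5) is at most $\varepsilon_0n^{2\ell}$ for all sufficiently large $n$. Lemma 8 completes the proof. ∎

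**Remark 2.** The winning condition for these prophecies is again MSO-definable, so the game is a visibly pushdown game. As in [9], the results of Löding, Madhusudan, and Serre [10] then give a winning strategy implemented by a pushdown automaton with output. So Theorem 3 yields explanations of the same kind as those in [9].

Theorems 1 and 3 together give the following.

**Corollary 1.** *Let $b_\ell(n)$ be the least $b$ such that every system with $n$ vertices that satisfies $\varphi_\ell$ has a complete set of at most $b$ prophecies. Then*
$$n^{2\ell}/2^{O(\sqrt{\log n})}\ \le\ b_\ell(n)\ =\ o(n^{2\ell}).$$
*This holds both for arbitrary prophecies and for prophecies recognized by $\omega$-VPA.*

## 5 Conclusion

For fixed $\Pi_{2,1}$ formulas with $\ell$ existential quantifiers, the worst-case number of prophecies is $n^{2\ell-o(1)}$, and it is always $o(n^{2\ell})$. Allowing arbitrary languages in place of visibly pushdown ones does not change the exponent. For $\Pi_{2,2}$, the method is incomplete with any finite set of languages.

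We leave three questions open. The first is the exact order of $b_\ell(n)$, as the regularity lemma gives only a very slowly growing saving over $n^{2\ell}$. The second is how small the automata for a complete set of $o(n^{2\ell})$ prophecies can be. The third concerns Theorem 2, whose proof stores a string of bits on the stack: we do not know whether finitely many arbitrary prophecies always suffice when the existential traces control only a single counter.

## References

[1] M. Abadi and L. Lamport. The existence of refinement mappings. *Theoretical Computer Science* 82(2), 1991.

[2] R. Alur and P. Madhusudan. Visibly pushdown languages. *STOC* 2004.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32(12), 1946.

[4] R. Beutner and B. Finkbeiner. Prophecy variables for hyperproperty verification. *CSF* 2022. arXiv:2206.01797.

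[5] G. Bodwin. Linear size distance preservers. *SODA* 2017. arXiv:1605.01106.

[6] M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, and C. Sánchez. Temporal logics for hyperproperties. *POST* 2014.

[7] M. R. Clarkson and F. B. Schneider. Hyperproperties. *Journal of Computer Security* 18(6), 2010.

[8] N. Coenen, B. Finkbeiner, C. Sánchez, and L. Tentrup. Verifying hyperliveness. *CAV* 2019.

[9] D. Kuske, S. Winter, and M. Zimmermann. Logics for context-free hyperproperties. arXiv:2605.04657, 2026.

[10] C. Löding, P. Madhusudan, and O. Serre. Visibly pushdown games. *FSTTCS* 2004.

[11] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai 18, 1978.

[12] E. Szemerédi. Regular partitions of graphs. *Problèmes combinatoires et théorie des graphes*, Colloq. Internat. CNRS 260, 1978.

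[13] S. Winter and M. Zimmermann. Prophecies all the way: Game-based model-checking for HyperQPTL beyond $\forall^*\exists^*$. *CONCUR* 2025.

[14] Y. Zhao. *Graph Theory and Additive Combinatorics*. Cambridge University Press, 2023.
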